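# A Short Proof of Correctness for Semantics Sensitive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Nori, Hur, Rajamani and Samuel for $\mathtt{S}^3$, a sampler that propagates observations backward through a probabilistic program and runs Metropolis-Hastings on each path. We consider, as they do, loop-free programs with a finite expected return value. A telescoping product along a single run gives one identity between two densities. This identity shows both that every relevant path is found and that the paths are weighted correctly. The only limit theorem we quote is Birkhoff's. We obtain almost sure convergence to the expected return value, provided that the truncated distributions on each path exist. The original proof uses this condition without listing it, and we show that the theorem is false without it. Our argument also gives the exact limit when the condition fails.

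## 1 Introduction

A probabilistic program draws random values and discards the runs that violate its observations. Its meaning is the expected return value over the surviving runs. When few runs survive, repeated execution is a poor way to estimate this value.

The $\mathtt{S}^3$ algorithm of Nori, Hur, Rajamani and Samuel [1] moves observations back to the sample statements, splits the program into paths, and runs a Metropolis-Hastings (MH) chain on each path. Their main theorem says that the combined estimate converges to the meaning of the program. Their proof uses a two-way structural induction for the program transformation, a nested integral for the path weights, and a calculation that recombines normalized expectations. It quotes the convergence of MH.

We present a proof in three steps:

1. Multiply a one-step Boolean identity along a run. This gives $p=\alpha q$, where $p$ is the density of the program, $q$ is the density of a run with truncated draws, and $\alpha\le1$ is the weight that the algorithm records.
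2. Read both contributions of a path to the output as one ratio, $\sum_t g(X_t)\big/\sum_t\alpha(X_t)^{-1}$, taken along the MH chain. Its limit is $\int gp\big/\int q$.
3. Sum over paths. All paths of positive mass are eventually found because $q\ge p$.

This route has two benefits. First, it removes the three calculations above. Step 1 has three one-line cases and no converse direction. The nested integral becomes the remark that $q$ is a probability density, and the normalizing constants cancel within each path. Second, it is complete. We prove that the paths are found, which [1] does not argue, and we prove the law of large numbers for the chain from every admissible start.

One qualification is needed. The statement in [1] relies on the assertion that a run with truncated draws can always be completed. This can fail, and the theorem can fail with it. We therefore compute the limit whether or not the assertion holds, and recover the theorem of [1] when it does.

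Section 2 fixes the semantics, and Section 3 proves the theorem from two statements whose proofs are in the appendices. Section 4, which the proof does not use, gives the counterexample and a repair.

**Related work.** The only earlier proof of this theorem that we know is the one in [1], whose algorithm and division into a program part and a sampling part we keep. Chaganty et al. [2] use truncated draws for importance sampling, and R2 [3] combines backward propagation with MH. Jansen et al. [4] justify transformations that eliminate observations by weakest pre-expectations. Our one-step identity is a Boolean, run-by-run relative of such arguments. Zhou et al. [5] and Hasuo et al. [6] also sample paths separately, with different estimators for the path weights.

The statistical ingredients are known. The ratio in step 2 is an instance of the reciprocal identity of Gelfand and Dey [7], and Lenk [8] studies the bias of harmonic means when the chain misses part of the mass. The law of large numbers for MH is in Tierney [9]. Asmussen and Glynn [10] and Forré [11] give proofs based on the ergodic theorem. Our Lemma 1 is the standard harmonic function argument, specialized to positive reversible kernels, and we claim no novelty for it.

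## 2 Probabilistic Programs

A program is built from assignments $x=\mathcal E$, sample statements $x\sim\mathtt{Dist}(\bar\theta)$, observations $\mathtt{observe}(\psi)$, $\mathtt{skip}$, sequencing and conditionals. It starts in a fixed state and returns a real value $ret$. Like [1], we assume that loops have been unrolled and that all functions and predicates are measurable. Integrals use counting measure for discrete draws and Lebesgue measure for continuous ones.

Run a program $R$ with its observations ignored. The sequence $v=(v_1,\dots,v_n)$ of values given to its sample statements is a *trace*, and it determines the run. Let $D_i$ be the density of the $i$th sample statement, which depends on $v_1,\dots,v_{i-1}$. Let $f(v)$ be the returned value, and let $[\,\cdot\,]\in\{0,1\}$ denote a truth value. Define

$$
D(v)=\prod_i D_i(v_i),\qquad p_R(v)=D(v)\,[\text{all observations on the run hold}],\qquad Z_R=\int p_R .
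$$

The expected value of $ret$ for the input program $P$ is $\int fp_P/Z_P$. We assume that it exists, meaning that $Z_P>0$ and $\int|f|\,p_P<\infty$.

A *path* $Q$ of $P$ is the straight-line program obtained by choosing a branch at each conditional encountered and replacing its test by $\mathtt{observe}(\mathcal E)$ or $\mathtt{observe}(\neg\mathcal E)$. There are finitely many paths. Each trace of $P$ follows exactly one of them, and $p_Q$ is the restriction of $p_P$ to the traces that follow $Q$. Hence

$$
\int fp_P=\sum_Q\int fp_Q,\qquad Z_P=\sum_Q Z_Q. \tag{1}
$$

## 3 The $\mathtt{S}^3$ algorithm

The transformation PRE (Section 3.1) erases the observations of a program $R$ and attaches a predicate, its *guard*, to each sample statement. Given $v_1,\dots,v_{i-1}$, let $G_i$ be the set of values that satisfy the $i$th guard. A *guided run* of $R$ draws each $v_i$ from $D_i$ truncated to $G_i$. Put

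$$
w_i=\int_{G_i}D_i,\qquad \alpha(v)=\prod_i w_i\le1,\qquad q_R(v)=\prod_i\frac{D_i(v_i)\,[v_i\in G_i]}{w_i}.
$$

If $w_i=0$, the truncated distribution does not exist. We then say that the run is *stuck*, and we set $q_R=0$. Thus $q_R$ is the density of the trace of a guided run, and $c_R=\int q_R$ is the probability that the run is not stuck.

**Algorithm $\mathtt{S}^3(P,\kappa_1,\kappa_2)$.**

1. Make $\kappa_1$ independent guided runs of $P$. Let $\Pi$ be the set of paths followed by the completed runs.
2. For each $Q\in\Pi$, apply PRE to $Q$ and generate traces $X_1,\dots,X_{\kappa_2}$ by MH (Section 3.2). With $\alpha$ computed from the guards of $Q$, put
$$
A_Q=\frac{\kappa_2}{\sum_t\alpha(X_t)^{-1}},\qquad M_Q=\frac1{\kappa_2}\sum_t f(X_t).
$$
3. Return $\sum_{Q\in\Pi}A_QM_Q\big/\sum_{Q\in\Pi}A_Q$.

For almost sure statements, we fix one infinite sequence of guided runs and one infinite chain per path, and let the algorithm read initial segments.

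The condition mentioned in the introduction is that the truncated distributions exist:

> **(T)** For each path $Q$ with $Z_Q>0$, a guided run of $Q$ is almost surely not stuck. That is, $c_Q=1$.

This property is asserted in [1, Section 3.1]. It is used in [1, Appendix B], where each ratio $w_i/w_i$ is replaced by $1$.

**Theorem 1.** *Let $P$ be a loop-free program for which the expected value of $ret$ exists. Under (T), $\mathtt{S}^3(P,\kappa_1,\kappa_2)$ converges almost surely to this value as $\kappa_1,\kappa_2\to\infty$. With or without (T), the almost sure limit is*

$$
\frac{\sum_{Q:\,Z_Q>0}\;c_Q^{-1}\int fp_Q}{\sum_{Q:\,Z_Q>0}\;c_Q^{-1}Z_Q}. \tag{2}
$$

**Proof:** Theorem 2 gives $p_P=\alpha q_P$ almost everywhere, and $0<\alpha\le1$ wherever $q_P>0$. So a guided run of $P$ yields the path $Q$ with probability at least $Z_Q$, and with probability zero if $Z_Q=0$. There are finitely many paths, so almost surely $\Pi=\{Q:Z_Q>0\}$ for all large $\kappa_1$.

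For each of these paths, Theorem 3 with $g=f$ and with $g=1$ gives

$$
A_QM_Q\to c_Q^{-1}\int fp_Q,\qquad A_Q\to c_Q^{-1}Z_Q
$$

as $\kappa_2\to\infty$. Summing over $Q$ gives (2). Under (T), this is $\int fp_P/Z_P$ by (1). ∎

### 3.1 Pre-image program analysis

PRE labels each program point with a predicate, working backward from the label $\mathtt{true}$ at the end. If the label after a statement is $\varphi$, the label before it is as follows.

| Statement | Label before it |
|---|---|
| $\mathtt{skip}$ | $\varphi$ |
| $x=\mathcal E$ | $\varphi[\mathcal E/x]$ |
| $\mathtt{if}\ \mathcal E\ \mathtt{then}\ \mathcal S_1\ \mathtt{else}\ \mathcal S_2$ | $(\mathcal E\wedge\varphi_1)\vee(\neg\mathcal E\wedge\varphi_2)$ |
| $\mathtt{observe}(\psi)$ | $\varphi\wedge\psi$ |
| $x\sim\mathtt{Dist}(\bar\theta)$ | $\exists x.\varphi$ |

In the third row, both branches end with the label $\varphi$, and $\varphi_1,\varphi_2$ are the labels at their starts. The guard of a sample statement is the label after it. Since PRE changes only observations, a trace visits the same states before and after the transformation.

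**Theorem 2.** *For every loop-free program $R$ with $Z_R>0$,*

$$
p_R(v)=\prod_i D_i(v_i)\,[v_i\in G_i]. \tag{3}
$$

*Consequently, $p_R=\alpha q_R$ wherever $q_R>0$, and $p_R=0$ almost everywhere else.*

**Proof:** See Appendix A. ∎

### 3.2 The MH sampler

Fix a path $Q$ and drop the subscript. From its current trace $u$, the sampler proposes a trace $v$ one coordinate at a time. It draws $v_i$ from a proposal truncated to $G_i$. Before truncation, the proposal is $D_i$ for a discrete draw, and a Gaussian with mean $u_i$ and fixed variance for a continuous draw. Let $r(u,v)$ be the product of the truncated densities. The sampler moves to $v$ with probability $\min(1,\beta)$, where

$$
\beta=\frac{D(v)\,r(v,u)}{D(u)\,r(u,v)} .
$$

Otherwise it stays at $u$. A proposal that cannot be completed counts as a rejection.

The first iteration is left undefined in [1] and assigned to burn-in. We allow any starting trace $X_1$ with $q(X_1)>0$. This is no restriction: at any other trace that passes the guards, $D$ or $\alpha$ vanishes, so $\beta$ or $A_Q$ would involve a division by zero.

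**Theorem 3.** *Let $Q$ be a straight-line program with $Z=Z_Q>0$, and start the sampler at any trace with $q(X_1)>0$. Then $c>0$, and for every $g$ with $\int|g|\,p<\infty$,*

$$
\frac{\sum_{t\le\kappa}g(X_t)}{\sum_{t\le\kappa}\alpha(X_t)^{-1}}\;\longrightarrow\;\frac1c\int gp\qquad\text{almost surely as }\kappa\to\infty .
$$

**Proof:** See Appendix B. ∎

## 4 Evaluation of Condition (T)

The following program shows that (T) cannot be dropped. Its expected return value is $1/2$.

```
x ~ Bernoulli(1/2);
y ~ Uniform[0,1];
if (x == 0 || y >= 1) then ret = 1 else ret = 0;
return ret
```

It has no observations, so guided runs of the whole program always finish. On the first path, the guard of $x$ is $\exists y.(x=0\vee y\ge1)$, which is always true. The choice $x=1$ leads to $w_2=0$, so $c_Q=1/2$. The MH proposals remain well defined, but those with $x=1$ are almost surely rejected. Hence $\alpha=1$ along the chain, and $(A_Q,M_Q)=(1,1)$. On the second path, the guard of $x$ is $x\ne0$, and $(A_Q,M_Q)=(1/2,0)$.

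Once both paths are found, the output is $2/3$ for every $\kappa_2$, in agreement with (2). Restricting the quantifier to the support $[0,1]$ does not help, since $y=1$ is a witness.

There is a simple repair: read the label $\exists x.\varphi$ as "$\varphi$ has positive probability under $\mathtt{Dist}(\bar\theta)$", that is, as $w_i>0$. The sample case of Appendix A then fails only on traces with $v_i\in G_i$ and $w_i=0$ for some $i$. On these traces $q=0$, and $D=0$ almost everywhere. So the initial label is still true, and (3) holds almost everywhere and wherever $q>0$, which is all that our proofs use. In a guided run, a true label now guarantees that the next step is possible and that the next label is true. Thus (T) holds automatically under this reading.

## 5 Conclusion

For loop-free programs with a finite expected return value, the correctness of $\mathtt{S}^3$ reduces to the identity $p=\alpha q$ and a law of large numbers. The algorithm estimates the mass of each path divided by $\int q$, the probability that a guided run of that path finishes. Under (T) this probability is one, which gives the theorem of [1]. Otherwise the limit is (2), and it can differ from the expected value.

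## A Proof of Theorem 2

Fix a trace. Its run consists of $m$ steps, each a primitive statement or a branch test. Let $b_0,\dots,b_m$ be the truth values of the successive labels, each evaluated in the current state. Let $o_j$ and $\gamma_j$ be the truth values of the observation and the guard at step $j$, taken to be $1$ when absent. Then

$$
b_{j-1}\,\gamma_j=o_j\,b_j ,
$$

as the table in Section 3.1 shows:

- At a skip, an assignment or a branch test, $b_{j-1}=b_j$.
- At an observation, $b_{j-1}=o_jb_j$.
- At a sample statement, $\gamma_j=b_j\le b_{j-1}$, because the drawn value is a witness for $\exists x.\varphi$ whenever it satisfies $\varphi$.

Applying the identity from left to right, and using $b_m=1$, we get

$$
b_0\,\gamma_1\cdots\gamma_m=o_1\,b_1\,\gamma_2\cdots\gamma_m=\dots=o_1\cdots o_m .
$$

The value $b_0$ is the same for all traces. Since $Z_R>0$, the right side is $1$ for some trace, so $b_0=1$. Multiplying by $D(v)$ gives (3).

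If every $w_i$ is positive, (3) reads $p_R=\alpha q_R$. If $w_i=0$, the $i$th factor of (3) vanishes for almost every $v_i$. By Fubini's theorem, $p_R$ therefore vanishes almost everywhere on the traces with some $w_i=0$. ∎

## B Proof of Theorem 3

We use Birkhoff's theorem [12] in the following form. If $(X_t)$ is a stationary sequence whose shift-invariant events all have probability $0$ or $1$, and $g(X_1)$ is integrable, then $\frac1\kappa\sum_{t\le\kappa}g(X_t)\to\mathbf E\,g(X_1)$ almost surely.

**Lemma 1.** *Let $\pi>0$ be a probability density on a $\sigma$-finite measure space $\Omega$. Let $k>0$ on $\Omega\times\Omega$, with $\int k(u,v)\,dv\le1$ and $\pi(u)k(u,v)$ symmetric in $u,v$. Consider the chain that jumps from $u$ with density $k(u,\cdot)$ and stays at $u$ with the remaining probability. From every starting point, the averages of any $\pi$-integrable $g$ converge almost surely to $\int g\pi$.*

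**Proof:** Symmetry makes $\pi$ stationary. Let $B$ be a shift-invariant event, and let $h(u)$ be its probability when the chain starts at $u$. Conditioning on the first transition gives

$$
\int k(u,v)\,\bigl(h(u)-h(v)\bigr)\,dv=0\qquad\text{for every }u. \tag{4}
$$

Multiply by $\pi(u)h(u)$, integrate over $u$, and add the same equation with $u$ and $v$ exchanged. The result is

$$
\iint\pi(u)k(u,v)\,\bigl(h(u)-h(v)\bigr)^2\,du\,dv=0 .
$$

So $h$ equals a constant $a$ almost everywhere, and then everywhere by (4). By the Markov property, $\Pr(B\mid X_1,\dots,X_t)=h(X_t)=a$ for all $t$. Thus $B$ is independent of the whole sequence, hence of itself, and $a\in\{0,1\}$.

Birkhoff's theorem therefore applies to the stationary chain. It gives $a=1$ for the invariant event that the averages converge to $\int g\pi$. Since $h\equiv a$, this event has probability one from every start. ∎

We turn to the theorem. Let $\Omega=\{q>0\}$. By Theorem 2, $p=\alpha q>0$ on $\Omega$ and $p=0$ almost everywhere else. In particular, $c\ge Z>0$.

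Proposed traces pass the guards, so (3) lets us replace $D$ by $p$ in $\beta$. The sampler therefore jumps from $u\in\Omega$ with density

$$
k(u,v)=\frac{\min\{\,p(u)\,r(u,v),\;p(v)\,r(v,u)\,\}}{p(u)} ,
$$

and almost surely never leaves $\Omega$. Each untruncated proposal is positive wherever $D_i$ is. For $u,v\in\Omega$, it thus has positive mass on $G_i$ and positive density at $v_i$. Hence $r>0$ and $k>0$ on $\Omega\times\Omega$.

Lemma 1 now applies with $\pi=p/Z$. Using it for $g$ and for $1/\alpha$ gives, almost surely,

$$
\frac1\kappa\sum_{t\le\kappa}g(X_t)\to\frac1Z\int gp,\qquad
\frac1\kappa\sum_{t\le\kappa}\frac1{\alpha(X_t)}\to\frac1Z\int_\Omega\frac p\alpha=\frac1Z\int q=\frac cZ .
$$

The function $1/\alpha$ is $\pi$-integrable because $c\le1$. Dividing the first limit by the second proves the theorem. ∎
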